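# An increasing load line for which the loaded heat equation has infinitely many independent smooth solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LOADED HEAT EQUATION, LIMITING ORDER OF A FRACTIONAL LOAD, VOLTERRA INTEGRAL EQUATION, NON-UNIQUENESS, NOETHER PROPERTY.

The object of study is the first boundary value problem on a half-line for the heat equation with the load $\lambda u_{xx}(\gamma(t),t)$. This is the limiting case of a Caputo load whose order tends to two.

The goal is to find how badly uniqueness can fail for a continuous increasing load line $x=\gamma(t)$.

Methods: reduction to a Volterra equation, Poisson summation, and averaging of the eigenvalues of transfer operators.

Main results:

- if $\gamma(t)\ge c\sqrt t$ with $c>0$, then for every $\lambda$ the bounded solutions of the homogeneous problem with bounded load form a finite-dimensional space;
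- if $-24\le\lambda<-e^\pi$ and $H(t)\to\infty$ arbitrarily slowly as $t\to0$, there is a smooth increasing line with $\sqrt t/H(t)\le\gamma(t)\le\sqrt t\,H(t)$ near zero for which this space is infinite-dimensional. The solutions constructed are smooth up to the boundary and vanish to infinite order at $t=0$.

The novelty is the loss of the Noether property itself, and not only of uniqueness, on a monotone load line.

## INTRODUCTION

The report [1] studies the heat equation with a Riemann–Liouville or Caputo load on a continuous increasing line $\gamma(t)\sim t^\omega$; see also [2]. The problem is reduced to a Volterra equation, whose unique solvability is obtained when the integral of the kernel tends to zero as $t\to0$. At the limiting order of the load this integral is $\operatorname{erfc}(\gamma(t)/2\sqrt t)$, so the method stops at $\omega=1/2$. Remarks 2.2 and 3.3 of [1] indicate that outside the range of its theorems the homogeneous equation has nonzero solutions for some $\lambda$.

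Such solutions have been studied for power laws of motion. In [3] a problem with a load of the same order as the heat operator is shown to be Noetherian. In [4] the index of the corresponding integral operator is found as a function of $\lambda$. For a related equation, [5] shows that the number of eigenfunctions grows with $|\lambda|$. Sufficient conditions for unique solvability of a loaded fractional diffusion equation, and an example of non-uniqueness, are given in [6]. This suggests that the uniqueness theorems of [1] might extend to all increasing lines in a weaker form: for fixed $\lambda$, uniqueness up to finitely many constants. We show that they do not, already for $\gamma(t)=t^{1/2+o(1)}$. We know of no earlier example with an infinite-dimensional null space for this problem.

Two ideas come from other fields. The averaging of adjacent Lyapunov exponents goes back to Mañé [7] and was developed in [8], [9]. There the linear maps may be perturbed in any direction. Here only one monotone scalar function is available, and the main work is to show that it suffices. The Gram determinant argument for the upper bound is modelled on the dimension estimates for harmonic functions in [10], [11].

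Section 1 collects auxiliary facts. Section 2 states the problem and bounds the number of its solutions (Theorem 2.1).

Section 3 assigns a compact operator to each piece of a load line. For the values of $\lambda$ considered, a fixed load point has just two growing modes. We show that one jump of the load point can annihilate any chosen leading minor of order $2,\dots,n$ while the other minors of these orders remain nonzero.

Section 4 uses this to share the growth of the two modes among arbitrarily many modes, and constructs the example (Theorem 4.1).

## MAIN PART

## 1 Necessary information on heat potentials and exterior powers

Put
$$K_x(t)=K(x,t)=\frac{x}{2\sqrt\pi\,t^{3/2}}e^{-x^2/4t}\quad(t>0),\qquad K(x,t)=0\quad(t\le0).$$
For $x,x'>0$ the kernel is smooth, and
$$\int K_x\,dt=1,\quad \int K_x^2\,dt=\frac1{\pi x^2},\quad K_x*K_{x'}=K_{x+x'},\quad K(cx,c^2t)=c^{-2}K(x,t).\tag{1.1}$$
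Cauchy's inequality on the circle $|\zeta-t|=t/2$, where $\operatorname{Re}(1/\zeta)\ge2/(3t)$, gives
$$|\partial_t^jK(x,t)|\le C_b^{\,j+1}(j!)^2(1+t)^{-j-3/2},\qquad 1\le x\le b,\quad t\ge0.\tag{1.2}$$

For real $x$ and $t>0$ define the repeated error integrals
$$e_l(x,t)=\frac1{\sqrt{\pi t}}\int_x^\infty\frac{(\xi-x)^{2l}}{(2l)!}e^{-\xi^2/4t}d\xi\quad(l\ge0),\qquad e_l=\partial_t^{-l}e_0\quad(l<0).$$
Then $e_0=\operatorname{erfc}(x/2\sqrt t)$, $e_{-1}=K$ and $\partial_te_l=e_{l-1}$. With the convention $1/l!=0$ for $l<0$,
$$e_l(x,t)=t^le_l(x/\sqrt t,1),\qquad e_l(0,1)=1/l!.\tag{1.3}$$
Each $e_l(x,1)$ has Gaussian decay as $x\to+\infty$ and at most polynomial growth as $x\to-\infty$.

Let $A$ be a compact operator on a Hilbert space. Number its eigenvalues $\alpha_1,\alpha_2,\dots$ by decreasing modulus, with algebraic multiplicity. We use two standard facts about the exterior power $\Lambda^kA$ [12]. Its norm is the product of the $k$ largest singular values of $A$. Its nonzero eigenvalues are the nonzero products $\alpha_{j_1}\cdots\alpha_{j_k}$ with $j_1<\dots<j_k$.

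An eigenvalue is called *dominant* if it is algebraically simple and its modulus exceeds that of every other spectral point. Thus $\Lambda^kA$ has a dominant eigenvalue exactly when $|\alpha_k|>|\alpha_{k+1}|$. Its spectral projection is then $\Lambda^kP$, where $P$ is the spectral projection of $A$ for $\alpha_1,\dots,\alpha_k$.

For a vector $\xi$ and a functional $\eta$, we write $\xi\otimes\eta$ for the operator $y\mapsto\langle y,\eta\rangle\xi$.

**Lemma 1.1** Consider a family of operators $B=\xi\otimes\eta+B'$ with $\xi,\eta$ bounded, $d=\langle\xi,\eta\rangle\ne0$ and $\|B'\|=o(d^4)$. Then $B$ eventually has a dominant eigenvalue $d(1+o(1))$, with spectral projection $d^{-1}\xi\otimes\eta+o(d)$.

**Proof.** The resolvent of $\xi\otimes\eta$ is $\zeta^{-1}+\xi\otimes\eta/(\zeta(\zeta-d))$. Fix $0<\varepsilon<1/3$. Outside the discs of radius $\varepsilon|d|$ about $0$ and $d$, this resolvent is $O(d^{-2})$. By the Neumann series, the resolvent of $B$ exists there and differs from it by $O(d^{-4}\|B'\|)=o(1)$. Integrate around the disc about $d$, and recall that projections at distance less than one have equal rank. ∎

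## 2 An upper bound for the number of solutions of the homogeneous problem

### 2.1 Statement of the boundary value problem

Let $\gamma$ be continuous on $[0,1]$ and positive on $(0,1]$, and let $\lambda\in\mathbb C$. For $x>0$, $0<t\le1$ consider
$$u_t-u_{xx}+\lambda u_{xx}(\gamma(t),t)=0,\qquad u(x,0)=u(0,t)=0.\tag{2.1}$$
A solution is required to be bounded and continuous on $[0,\infty)\times[0,1]$, with $u_t,u_{xx}$ continuous for $x,t>0$, and with bounded load $\mu(t)=u_{xx}(\gamma(t),t)$.

### 2.2 Reduction to a Volterra integral equation

**Lemma 2.1** The formula
$$u(x,t)=-\lambda\int_0^t\operatorname{erf}\Big(\frac{x}{2\sqrt\tau}\Big)\mu(t-\tau)\,d\tau\tag{2.2}$$
is a linear bijection between the solutions of (2.1) and the bounded continuous solutions on $(0,1]$ of
$$\mu(t)=\lambda\int_0^tK(\gamma(t),t-\tau)\mu(\tau)\,d\tau.\tag{2.3}$$

**Proof.** If $u$ solves (2.1), then $u+\lambda\int_0^t\mu$ is a bounded solution of the heat equation with zero initial value and boundary value $\lambda\int_0^t\mu$. It therefore equals $\lambda\int_0^te_0(x,t-\tau)\mu(\tau)d\tau$, which is (2.2).

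For any bounded continuous $\mu$, the function (2.2) satisfies $u_t-u_{xx}=-\lambda\mu$ and $u_{xx}=\lambda K_x*\mu$. So its load equals $\mu$ exactly when (2.3) holds. ∎

### 2.3 Connection of the number of solutions with the load behavior

**Theorem 2.1** If (2.1) has $n$ linearly independent solutions, then
$$n\le\frac{|\lambda|^2}{\pi}\liminf_{t\to0}\frac1{\ln(1/t)}\int_t^1\frac{d\tau}{\gamma(\tau)^2}.$$
In particular, $n\le|\lambda|^2/(\pi c^2)$ if $\gamma(t)\ge c\sqrt t$ near zero, $c>0$.

**Proof.** Let $\mu_1,\dots,\mu_n$ be the loads and $\Gamma(t)$ their Gram matrix in $L^2(0,t)$. The kernel of (2.3) is bounded for $t\ge t_0>0$, so a solution that vanishes on $(0,t_0)$ vanishes identically. Hence $\Gamma(t)$ is positive definite.

Fix $t$, and let $\nu_1,\dots,\nu_n$ be a basis of the same span that is orthonormal in $L^2(0,t)$. By (2.3), Bessel's inequality and (1.1),
$$(\ln\det\Gamma)'(t)=\sum_j|\nu_j(t)|^2\le\frac{|\lambda|^2}{\pi\gamma(t)^2}.$$
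Integrate from $t$ to $1$ and use $\det\Gamma(t)\le Ct^n$. ∎

## 3 Study of the transfer operators of a load line

From now on $-24\le\lambda<-e^\pi$ is fixed. All spaces are real, and are complexified when eigenvalues are considered.

### 3.1 Blocks and their operators

Let $\mathcal G$ be the Hilbert space of functions $\phi\in C^\infty[0,1]$ with
$$\|\phi\|^2=\sum_{j\ge0}(j!)^{-6}\|\phi^{(j)}\|^2_{L^2(0,1)}<\infty,$$
and let $X=\mathcal G^*$. The space $\mathcal G$ embeds compactly in each $C^m[0,1]$. Bounded functions and the derivatives $\delta^{(j)}$ of the Dirac mass at zero define elements of $X$. By (1.2), $K(x,t-\cdot)$ is a bounded continuous $\mathcal G$-valued function of $(x,t)\in[1,b]\times[0,\infty)$.

**Definition 1.** A *block* of length $R>1$ is a nondecreasing function $g:(1,R]\to[1,\sqrt R]$. The *continuation* of $y\in X$ is the bounded solution $\nu$ of
$$\nu(t)=\lambda\langle y,K(g(t),t-\cdot)\rangle+\lambda\int_1^tK(g(t),t-\tau)\nu(\tau)d\tau,\qquad1<t\le R.\tag{3.1}$$
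The *transfer operator* $A:X\to X$ of the block is given by
$$\langle Ay,\phi\rangle=R^{-1}\langle y,\phi(\cdot/R)\rangle+\int_{1/R}^1\nu(R\tau)\phi(\tau)d\tau.\tag{3.2}$$
The block is *smooth* if $g\in C^\infty$, $g'>0$, and $g(t)=\sqrt t$ near both ends.

The kernel in (3.1) is bounded. So $\nu$ exists, is unique, and satisfies $\sup|\nu|\le C\|y\|$.

To *place* a block on $(s,sR]$ means to put $\gamma(t)=\sqrt s\,g(t/s)$ there. By the scaling in (1.1), $A$ then takes the *state* $\mu(s\,\cdot)\in X$ of a solution of (2.3) to its state $\mu(sR\,\cdot)$. By the same scaling, two blocks placed on $(1,R_1]$ and $(R_1,R_1R_2]$ form a block of length $R_1R_2$ with operator $A_2A_1$. We denote a block and its operator by the same letter.

**Lemma 3.1** Every transfer operator is compact, and is a norm limit of operators of smooth blocks of the same length.

**Proof.** We have
$$\|\partial^j[\phi(\cdot/R)]\|_{L^2}\le R^{1/2-j}\|\phi^{(j)}\|_{L^2}.\tag{3.3}$$
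Together with the compact embeddings in $C^m$, this shows that $\phi\mapsto\phi(\cdot/R)$ is compact on $\mathcal G$. The second term of (3.2) factors through the compact map $L^2\to X$.

Choose smooth blocks $g_m\to g$ almost everywhere. Then $\|K(g_m(t),t-\cdot)-K(g(t),t-\cdot)\|_{\mathcal G}$ and $\sup|K_{g_m(t)}-K_{g(t)}|$ tend to zero in $L^1(1,R)$. By Gronwall's inequality the continuations converge in $L^1$, uniformly for $\|y\|\le1$. ∎

Let $r=\sum_{n\ge1}\lambda^nK_n$. This function is smooth on $\mathbb R$, vanishes for $t\le0$, and satisfies
$$r^{(j)}=\lambda K_1^{(j)}+\lambda K_1*r^{(j)}.\tag{3.4}$$
Put $h=\delta+r$, and let $w_j\in X$ be the restriction of $h^{(j)}$ to $[0,1]$. Define
$$\mathbf w_k=w_0\wedge\dots\wedge w_{k-1},\qquad \mathbf m_k=\bigwedge_{i=0}^{k-1}\frac{(-\tau)^i}{i!}=\bigwedge_{i=0}^{k-1}\frac{(1-\tau)^i}{i!},\qquad D_k(A)=\langle\Lambda^kA\,\mathbf w_k,\mathbf m_k\rangle.$$
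Let $W_R$ be the block $g\equiv\sqrt R$ of length $R$.

**Lemma 3.2** As $R\to\infty$, in operator norm,
$$\Lambda^kW_R=R^{-k(k+1)/2}\big(\mathbf w_k\otimes\mathbf m_k+O(R^{-1})\big).$$

**Proof.** Let $N=k(k+1)/2$, $\|y\|\le1$ and $c_j=R^{-j-1}\langle y,(-\tau)^j/j!\rangle$. Use Taylor's formula for the derivatives of $\phi(\cdot/R)$ of order at most $N$, and (3.3) for the higher ones. This gives
$$R^{-1}\langle y,\phi(\cdot/R)\rangle=\sum_{j<N}c_j\langle\delta^{(j)},\phi\rangle+O(R^{-N-1}\|\phi\|).$$
Taking $\phi=K_1(t-\cdot)$, we find that $\tilde\nu(t)=\nu(Rt)$ satisfies
$$\tilde\nu(t)=\lambda\sum_{j<N}c_jK_1^{(j)}(t)+\lambda\int_{1/R}^tK_1(t-\tau)\tilde\nu(\tau)d\tau+O(R^{-N-1}).$$
On $[0,1/R]$ we have $r^{(j)}=O(R^{-N})$. So (3.4) and Gronwall's inequality give $\tilde\nu=\sum c_jr^{(j)}+O(R^{-N-1})$. Therefore
$$W_R=\sum_{j<N}R^{-j-1}\,w_j\otimes\frac{(-\tau)^j}{j!}+O(R^{-N-1}).$$
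In the $k$-th exterior power, the indices $0,\dots,k-1$ give the stated term. All other terms are $O(R^{-N-1})$. ∎

### 3.2 The case of a fixed load point

Put
$$z_m=\ln|\lambda|+(2m+1)\pi i,\qquad z=z_0,\qquad p=z^2,\qquad \kappa=\operatorname{Re}p.$$
Then $0<\kappa<0.231$, $\pi\sqrt2<|z|<4.47$ and $\operatorname{Im}p>2\pi^2$. For $m\ne0,-1$ we have $\operatorname{Re}z_m^2<-78$.

For integer $l$ and $t>0$ let $E_l(t)=\sum_{n\ge0}\lambda^ne_l(n,t)$. Thus $E_{-1}=r$, $E_l'=E_{l-1}$, and
$$\big\langle h^{(j)}|_{[0,t]},(t-\cdot)^i/i!\big\rangle=E_{i-j}(t).$$

For $l\ge0$ and $\operatorname{Re}\zeta>0$, Fubini's theorem gives $\int_{\mathbb R} e^{\zeta x}e_l(x,t)dx=2\zeta^{-2l-1}e^{\zeta^2t}$. Poisson summation for the Schwartz function $e^{zx}e_l(x,t)$ yields
$$E_l(t)=\sum_{m\in\mathbb Z}2z_m^{-2l-1}e^{z_m^2t}+\Sigma_l(t),\qquad\Sigma_l(t)=-\sum_{n\ge1}\lambda^{-n}e_l(-n,t).\tag{3.5}$$
By differentiation, (3.5) holds for $l<0$ as well. In particular, for $t\ge0$,
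$$r^{(j)}(t)=4\operatorname{Re}(zp^je^{pt})+O((1+t)^{-3/2}).\tag{3.6}$$
The operator $Q=(\partial_t-p)(\partial_t-\bar p)$ removes the two growing terms. So (1.3) and dominated convergence give, for every integer $l$,
$$QE_l(t)=t^l\big(c_*/l!+o(1)\big)\quad(t\to\infty),\qquad c_*=|p|^2/(1-\lambda)>0.\tag{3.7}$$

Let $F_S$ be the block $g\equiv1$ of length $S$. Its continuation is $\nu=f+r*f$, where $f$ is the free term of (3.1), set equal to zero for $t\le1$, and $|f|\le C\|y\|$. By (3.6),
$$\nu(t)=4\operatorname{Re}\Big(ze^{pt}\int_1^\infty e^{-p\tau}f(\tau)\,d\tau\Big)+O(\|y\|).$$
Thus $F_S$ is the sum of an operator of rank at most two with norm $O(e^{\kappa S})$ and an operator with norm $O(1)$. Hence
$$\|F_S\|\le Ce^{\kappa S},\qquad\|\Lambda^kF_S\|\le C_ke^{2\kappa S}.\tag{3.8}$$

**Lemma 3.3** There is a closed interval $J\subset[1,5/3]$ such that $E_0^2-E_{-1}E_1$ has opposite signs at its ends and $E_0E_1-E_{-1}E_2$ has no zero on $J$.

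**Proof.** Let $1\le t\le5/3$ and $l\in\{0,1,2\}$. The terms of (3.5) with $m\ne0,-1$ total less than $10^{-20}$ in modulus. The other two form an oscillation of amplitude $4|z|^{-2l-1}e^{\kappa t}$. This amplitude exceeds $0.89$ for $l=0$, is below $0.068$ for $l=1$, and is below $0.004$ for $l=2$.

Since $23<|\lambda|\le24$, we have $|\Sigma_0|\le2/22$. For $x\ge0$ we have $0<e_l(x,t)\le t^l/l!$. Also, $e_l(x,t)+e_l(-x,t)$ equals $2t+x^2$ for $l=1$ and $t^2+tx^2+x^4/12$ for $l=2$. Keeping only $n=1$ among the positive terms of $\Sigma_l$, we obtain
$$\Sigma_1\ge\frac2{24}-\sum_{n=2,4,\dots}\frac{10/3+n^2}{23^n}>0.069,$$
$$\Sigma_2\ge\frac{19}{288}-\sum_{n=2,4,\dots}\frac{25/9+5n^2/3+n^4/12}{23^n}>0.04.$$
Hence $E_1,E_2>0$ on $[1,5/3]$.

The phase of $e^{pt}$ increases by more than $4\pi$ on this interval. So the interval contains points $t'<t''$ at which $E_0=0$ and between which $E_0<0$. The derivative
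$$(E_0/E_1)'=-(E_0^2-E_{-1}E_1)/E_1^2$$
takes both signs on $(t',t'')$. Being analytic, it changes sign at an isolated zero there. At that zero,
$$E_0E_1-E_{-1}E_2=\frac{E_0}{E_1}(E_1^2-E_0E_2)<0.$$
Take for $J$ a small interval around this zero. ∎

### 3.3 The case of a load point with one jump

Let $b\ge2$ be an integer, $S\ge b^2$ and $0\le\theta\le2$. Let $C_\theta$ be the block of length $R=S+b^2\theta$ that equals $1$ on $(1,S]$ and $b$ on $(S,R]$. Thus $C_0=F_S$. For fixed $b$ and $S$, formula (3.2) shows that $C_\theta$ is bounded and weakly continuous in $\theta$.

**Lemma 3.4** One can fix $b$ so that, for every $n\ge2$, all sufficiently large $S$ and every $k\in\{2,\dots,n\}$:

(a) $D_k(F_S)\ge S^{-k^2}e^{2\kappa S}$;

(b) there is a closed interval $J_k\subset J$ such that $D_k(C_\theta)$ has opposite signs at its ends, while $D_j(C_\theta)\ne0$ on $J_k$ for all $j\in\{2,\dots,n\}\setminus\{k\}$.

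**Proof.** I. *Choice of $b$.* Let $\psi(t)=e^{pt}$ for $t\le0$, and continue it to $t>0$ by the equation $\psi=\lambda K_b*\psi$. Put
$$\Psi_i(\theta)=\int_{-\infty}^{b^2\theta}\frac{(b^2\theta-\tau)^i}{i!}\psi(\tau)d\tau,\qquad\Omega_{il}=\operatorname{Im}(\Psi_i\overline{\Psi_l}).$$
Since $\Psi_i(0)=p^{-i-1}$, we have $\Omega_{01}(0)=|p|^{-4}\operatorname{Im}p>0$.

The function $\tilde\psi(t)=b^2\psi(b^2t)$ satisfies $\tilde\psi=\lambda K_1*\tilde\psi$ for $t>0$. By Taylor's formula, its part on $t\le0$ acts on polynomials and on $K_1(t-\cdot)$ as $p^{-1}\delta+p^{-2}b^{-2}\delta'$, with error $O(b^{-4})$. By (3.4), $\tilde\psi=p^{-1}r+p^{-2}b^{-2}r'+O(b^{-4})$ on $(0,2]$. So, uniformly on $J$ as $b\to\infty$,
$$b^{-2i}\Psi_i=p^{-1}E_i+p^{-2}b^{-2}E_{i-1}+O(b^{-4}),$$
$$b^{2-2i-2l}\,\Omega_{il}\to|p|^{-4}\operatorname{Im}p\,(E_iE_{l-1}-E_{i-1}E_l).$$
By Lemma 3.3 we can fix $b$ so that $\Omega_{01}$ has opposite signs at the ends of $J$ and $\Omega_{02}\ne0$ on $J$.

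In the rest of the proof $S\to\infty$, and all estimates are uniform in $\theta\in[0,2]$. Let $\mu_j$ be the distribution on $[0,R]$ formed by $w_j$ and its continuation. By (3.4), $\mu_j=h^{(j)}$ on $[0,S]$. Write $M_i(\mu)=\langle\mu,(R-\cdot)^i/i!\rangle$. Then
$$D_k(C_\theta)=R^{-k(k+1)/2}\det\big(M_i(\mu_j)\big)_{0\le i,j<k}.$$
The determinant does not change if, for $0\le j\le k-3$, we replace $\mu_{j+2}$ by
$$Y_j=\mu_{j+2}-2\kappa\mu_{j+1}+|p|^2\mu_j.$$

II. *The first two columns.* Let $Z=\mu_1-\bar p\mu_0$ and $c=2z(p-\bar p)$. Apart from a fixed distribution supported at zero,
$$Z(t)=ce^{pS}\psi(t-S)+O(1).$$
On $(0,S]$ this is (3.6). On $(S,R]$, whose length is bounded, it follows by Gronwall's inequality. Thus $M_i(Z)=ce^{pS}(\Psi_i+o(1))$. The minor of the first two columns in rows $i<l$ is therefore
$$P_{il}=\frac{\operatorname{Im}\big(M_i(Z)\overline{M_l(Z)}\big)}{\operatorname{Im}p}=\frac{|c|^2e^{2\kappa S}}{\operatorname{Im}p}\,\Omega^S_{il},\qquad\Omega^S_{il}\to\Omega_{il}.\tag{3.9}$$
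The functions $\Omega^S_{il}$ defined by this equality do not depend on $k$.

III. *The other columns.* On $[0,S]$ we have $Y_j=Qh^{(j)}$, which is $O(t^{-j-1})$ for large $t$ by (3.7). Moreover,
$$K_b*h=\lambda^{-b}\Big(r-\sum_{0<m<b}\lambda^mK_m\Big),$$
so $K_b*Qh^{(j)}=O(t^{-j-1})$ by (3.7) and (1.2). In the equation for $Y_j$ on $(S,R]$, the contribution of $[0,S]$ is therefore $O(S^{-j-1})$. Hence $Y_j=O(S^{-j-1})$ on $(S,R]$, and
$$M_i(Y_j)=QE_{i-j}(R)+O(S^{-j-1})=S^{i-j}\Big(\frac{c_*}{(i-j)!}+o(1)\Big).$$
The minor complementary to $P_{il}$ consequently equals
$$N_{il}=c_*^{k-2}S^{2k-3-i-l}(n_{il}+o(1)).$$
Here $n_{il}$ is the minor of the $k\times k$ matrix $(1/(i'-j)!)$ with rows $i,l$ and the last two columns deleted. That matrix has determinant $1$ and inverse $((-1)^{i'-j}/(i'-j)!)$. Jacobi's identity for complementary minors gives
$$n_{il}=\frac1{(k-2-i)!\,(k-1-l)!}-\frac1{(k-2-l)!\,(k-1-i)!}.$$
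In particular,
$$n_{01}=\frac1{(k-2)!\,(k-1)!},\qquad n_{02}=2(k-2)\,n_{01}.$$

IV. *Separation of zeros.* Laplace expansion along the first two columns now gives
$$D_k(C_\theta)=a_k\Big(\Omega_{01}^S(\theta)-\frac{2(k-2)}S\,\Omega_{02}(\theta)+o(S^{-1})\Big),\tag{3.10}$$
where
$$a_k=R^{-k(k+1)/2}N_{01}\frac{|c|^2e^{2\kappa S}}{\operatorname{Im}p}\asymp S^{2k-4-k(k+1)/2}e^{2\kappa S},\qquad a_k>0.$$
For $k=2$ there are no columns $Y_j$, and (3.10) is just (3.9). Taking $\theta=0$ proves (a).

By (3.10), each $D_k(C_\theta)$ has opposite signs at the ends of $J$. For $j\ne k$,
$$\frac{D_j(C_\theta)}{a_j}-\frac{D_k(C_\theta)}{a_k}=\frac{2(k-j)\Omega_{02}(\theta)+o(1)}S\ne0\quad\text{on }J.$$
So the zero sets of these functions in $J$ are disjoint compact subsets of its interior. A small closed $\varepsilon$-neighborhood of the zero set of $D_k$ is a finite union of intervals on which the other $D_j$ do not vanish. Across at least one of these intervals $D_k$ changes sign. This proves (b). ∎

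## 4 Construction of a load line with infinitely many solutions

### 4.1 Blocks with many large eigenvalues

For a block $A$ of length $R_A$ put
$$\chi_j=\frac{\ln|\alpha_j|}{\ln R_A},\qquad\sigma_k=\chi_1+\dots+\chi_k.$$

**Definition 2.** A block $A$ is *$n$-regular* if there is a block $F$ with the following property. For each $2\le k\le n$, the operator $\Lambda^kA$ has a dominant eigenvalue $\rho_k$, and its spectral projection $\Pi_k=\xi_k\otimes\eta_k$ satisfies
$$\langle\Pi_k\Lambda^kF\,\mathbf w_k,\mathbf m_k\rangle=\langle\xi_k,\mathbf m_k\rangle\langle\Lambda^kF\,\mathbf w_k,\eta_k\rangle\ne0.\tag{4.1}$$

**Lemma 4.1** For every $n\ge2$ there is a smooth $n$-regular block with $\chi_n>n$.

**Proof.** Let $\mathcal K$ be the class of $n$-regular blocks with $\sigma_n-\chi_1>2n^2$.

I. *The class $\mathcal K$ is not empty.* Take $A=F_SW_R$ with $R=e^{\sqrt S}$ and $S\to\infty$. By Lemma 3.2 and (3.8),
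$$R^{k(k+1)/2}e^{-2\kappa S}\Lambda^kA=\xi\otimes\mathbf m_k+O(e^{-\sqrt S}),\qquad\xi=e^{-2\kappa S}\Lambda^kF_S\mathbf w_k=O(1).$$
By Lemma 3.4(a), $d=\langle\xi,\mathbf m_k\rangle\ge S^{-k^2}$, so Lemma 1.1 applies. It gives $\langle\Pi_k\xi,\mathbf m_k\rangle=d(1+o(1))$, which proves (4.1) with $F=F_S$. It also gives $\sigma_n=(2\kappa+o(1))\sqrt S$. By (3.8), $\chi_1\le(\kappa+o(1))\sqrt S$. Hence $A\in\mathcal K$ for large $S$.

II. *Averaging two adjacent exponents.* Let $A\in\mathcal K$, with $F$ as in (4.1), and let $2\le k<n$. Fix $S$ and $J_k$ as in Lemma 3.4(b), and put
$$G_\theta=FW_RC_\theta W_R,\qquad\varphi_j(\theta)=\langle\Lambda^jG_\theta\,\xi_j,\eta_j\rangle,\qquad 2\le j\le n.$$
By Lemma 3.2, uniformly on $J_k$,
$$R^{j(j+1)}\varphi_j(\theta)=\langle\xi_j,\mathbf m_j\rangle\langle\Lambda^jF\,\mathbf w_j,\eta_j\rangle D_j(C_\theta)+O(R^{-1}).$$
Fix $R$ so large that the continuous function $\varphi_k$ changes sign on $J_k$, while the other $\varphi_j$ have no zero there.

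Let $q=|\alpha_{k+1}/\alpha_k|$; by regularity, $0<q<1$. For large $m$ choose $\theta_m\in J_k$ with $\varphi_k(\theta_m)=q^{m/2}$, and consider the block
$$A'=A^mG_{\theta_m}A^m.$$
We have $(\Lambda^jA)^m=\rho_j^m(\Pi_j+o(1))$. For $j=k$ the error is $O(q^{3m/4})$, which is $o(\varphi_k(\theta_m))$. Hence, for all $2\le j\le n$,
$$\Lambda^jA'=\rho_j^{2m}\varphi_j(\theta_m)\big(\Pi_j+o(1)\big).$$
By Lemma 1.1, $A'$ is $n$-regular for large $m$, with the same $F$. The logarithm of its length is $2m\ln R_A+O(1)$. Therefore
$$\sigma_j(A')\to\sigma_j(A)\quad(2\le j\le n,\ j\ne k),\qquad\sigma_k(A')\to\sigma_k(A)-\tfrac14\big(\chi_k(A)-\chi_{k+1}(A)\big).\tag{4.2}$$
Also $\|A'\|\le C\|A^m\|^2$, so $\limsup\chi_1(A')\le\chi_1(A)$. Thus $A'\in\mathcal K$ for large $m$.

III. *An almost extremal block.* On $\mathcal K$ we have $\chi_1\ge\chi_2>2n$ and $\sigma_k\ge(k/n)\sigma_n>0$. So $\sigma_2+\dots+\sigma_n$ has a finite infimum on $\mathcal K$. Choose $A\in\mathcal K$ within $1/8$ of it. By (4.2), $\chi_k-\chi_{k+1}\le1$ for $2\le k<n$. Hence $\chi_n>2n-(n-2)>n$.

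This inequality and $n$-regularity are stable under small perturbations in operator norm. By Lemma 3.1 the block can be taken smooth. ∎

### 4.2 Failure of the Noether property

**Theorem 4.1** Let $-24\le\lambda<-e^\pi$, and let $H$ be a positive function with $H(t)\to\infty$ as $t\to0$. There is $\gamma\in C[0,1]\cap C^\infty(0,1]$ with $\gamma(0)=0$, $\gamma'>0$ and
$$\sqrt t/H(t)\le\gamma(t)\le\sqrt t\,H(t)\quad\text{for all small }t,\tag{4.3}$$
for which problem (2.1) has infinitely many linearly independent solutions in $C^\infty([0,\infty)\times[0,1])$. Each of these solutions, and each of its derivatives, is $O(t^N)$ for every $N$, uniformly in $x$.

**Proof.** I. *Connecting blocks.* For $n\ge2$ take a block $A_n$, of length $R_n$, from Lemma 4.1. Write $X=U_n\oplus V_n$, where $U_n$ is the spectral subspace of its first $n$ eigenvalues and $V_n$ is the complementary one. Let $P_n$ be the projection onto $U_n$ along $V_n$.

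There is a smooth block $G_n$ such that
$$P_nG_nU_{n+1}=U_n.\tag{4.4}$$
Indeed, let $\xi\in\Lambda^nU_{n+1}$ be the vector $\xi_n$ of the block $A_{n+1}$, and let $F,\eta_n$ belong to $A_n$. By Lemma 3.2, and by (4.1) for both blocks, $\langle\Lambda^n(FW_R)\xi,\eta_n\rangle\ne0$ for large $R$. The same holds for a smooth block $G_n$ close to $FW_R$. So $\Lambda^n(P_nG_n)\xi\ne0$, which implies (4.4).

II. *The line.* Put $t_2=1$. Given $t_n$, place $m_n$ copies of $A_n$ on $(t_n',t_n]$, where $t_n'=t_nR_n^{-m_n}$. Then place $G_n$ on the adjacent interval $(t_{n+1},t_n']$. The integers $m_n\to\infty$ will be chosen successively. The resulting line $\gamma$ is smooth on $(0,1]$, has $\gamma'>0$, and tends to zero at zero.

Let $\gamma_n$ be the line that equals $\gamma$ on $[t_n,1]$ and consists of infinitely many copies of $A_n$ on $(0,t_n]$.

Given $y\in U_n$, assign the state $A_n^{-i}y$ to the time $t_nR_n^{-i}$, the inverse being taken on $U_n$. Define the states after $t_n$ by the transfer operators. Let $\mu$ be the function on $(0,1]$ made of the continuations of all these states. Since $\chi_n>n$, we have $\|A_n^{-i}y\|\le CR_n^{-ni}\|y\|$, and so
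$$\|\mu\|_n:=\sup_{0<t\le1}t^{-n}|\mu(t)|<\infty.$$

If $y_s$ and $y_{\varepsilon s}$ are the states assigned to two times $s>\varepsilon s$, then (3.2) gives
$$\langle y_s,\phi\rangle=\int_\varepsilon^1\mu(s\tau)\phi(\tau)d\tau+\varepsilon\langle y_{\varepsilon s},\phi(\varepsilon\,\cdot)\rangle.$$
By (3.3) the last term tends to zero with $\varepsilon$. Hence $y_s=\mu(s\,\cdot)$, and (3.1) shows that $\mu$ solves (2.3) for the line $\gamma_n$. It is continuous by (2.3). These solutions form an $n$-dimensional space $\mathcal N_n$.

III. *Persistence of solutions.* We claim that for each $\mu\in\mathcal N_n$ there is $\tilde\mu\in\mathcal N_{n+1}$, depending on $m=m_n$, with
$$\|\tilde\mu-\mu\|_n\to0\quad\text{as }m\to\infty.\tag{4.5}$$
Choose $a$ with $\max(R_n^n,|\alpha_{n+1}|)<a<|\alpha_n|$, where the eigenvalues are those of $A_n$. The state $y'$ of $\mu$ at $t_n'$ has norm $o(a^{-m})$. By (4.4) there is $\tilde y\in U_{n+1}$ with
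$$G_n\tilde y-y'\in V_n,\qquad\|\tilde y\|\le C\|y'\|.$$
Let $\tilde\mu\in\mathcal N_{n+1}$ have the state $\tilde y$ at $t_{n+1}$. The constants below do not depend on $m$.

For $t\le t_n'$,
$$|\mu(t)|+|\tilde\mu(t)|\le C\|y'\|(t/t_n')^n=o(1)\,t^n.$$
At the time $t_n'R_n^i$, $0\le i\le m$, the two states differ by an element of $V_n$ of norm at most
$$Ca^i\|y'\|=o(1)\,a^{i-m}\le o(1)\,R_n^{n(i-m)},$$
uniformly in $i$. So $|\tilde\mu-\mu|\le o(1)\,t^n$ on $(t_n',t_n]$. After $t_n$ there remains only a fixed finite sequence of blocks. This proves (4.5).

IV. *Passage to the limit.* Start with a basis of $\mathcal N_2$. Given a basis $\mu_{1,n},\dots,\mu_{n,n}$ of $\mathcal N_n$, choose $\varepsilon_n>0$ so small that any $n$ functions within uniform distance $2\varepsilon_n$ of them are independent. For $n>2$ require also $\varepsilon_n\le\varepsilon_{n-1}/2$.

By (4.5), for every sufficiently large $m_n$ there are $\mu_{j,n+1}\in\mathcal N_{n+1}$ with
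$$\|\mu_{j,n+1}-\mu_{j,n}\|_n\le\varepsilon_n,\qquad j\le n.$$
Complete them to a basis of $\mathcal N_{n+1}$, and continue.

The uniform limits $\mu_j=\lim_n\mu_{j,n}$ satisfy $\|\mu_j-\mu_{j,n}\|_n\le2\varepsilon_n$ for every $n\ge\max(j,2)$. So they are linearly independent, and each is $O(t^N)$ for every $N$. Since $\gamma_n=\gamma$ on $[t_n,1]$ and $\int K_x\,dt=1$, they solve (2.3) for $\gamma$.

V. *Size of the line and smoothness.* We may assume $H(t)\le t^{-1/2}$. A smooth block of length $R$, wherever it is placed, satisfies
$$R^{-1/2}\le\gamma(t)/\sqrt t\le R^{1/2},\qquad|\gamma^{(j)}(t)|\le C_jt^{1/2-j}.$$
In step IV take $m_n$ so large that, in addition, the blocks $G_n$ and $A_{n+1}$, placed anywhere in $(0,t_n']$, satisfy (4.3) and $|\gamma^{(j)}(t)|\le t^{-j}$ for $j\le n$. Then (4.3) holds, and near zero $\gamma(t)\ge t$ and $\gamma^{(j)}(t)=O(t^{-j})$ for each $j$.

By scaling, $|\partial_x^i\partial_t^lK(x,t)|\le C_{il}\,x^{-2-i-2l}$. So each $t$-derivative of $K(\gamma(t),t-\tau)$ is bounded by a fixed negative power of $t$. Differentiating (2.3), we find that $\mu_j$ is smooth and that all its derivatives are $O(t^N)$ for every $N$.

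For the function $u$ given by (2.2) with $\mu=\mu_j$, the derivatives $\partial_t^lu$ and $\partial_t^lu_x$ are therefore continuous up to the boundary and are $O(t^N)$ uniformly in $x$. The identity $u_{xx}=u_t+\lambda\mu_j$ gives the same for all other derivatives. Lemma 2.1 completes the proof. ∎

**Remark 4.1** These solutions satisfy $u_t(\gamma(t),t)=(1-\lambda)\mu(t)$. So they also solve
$$u_t-u_{xx}+\lambda'u_t(\gamma(t),t)=0,\qquad\lambda'=\lambda/(1-\lambda).$$
Thus the theorem covers the limiting order of the Riemann–Liouville load in time from [1, Section 2] as well, for example with $\lambda'=-24/25$.

**Remark 4.2** For $1<\beta<2$, consider the Caputo load
$$\frac1{\Gamma(2-\beta)}\int_0^{\gamma(t)}(\gamma(t)-\xi)^{1-\beta}u_{\xi\xi}(\xi,t)\,d\xi.$$
For each solution from Theorem 4.1 it tends to $\mu(t)$ uniformly as $\beta\to2$, because $u_{xx}$ is smooth and $O(t)$. So $u$ solves the fractionally loaded problem with a right-hand side $f_\beta$ that tends to zero uniformly. On this line, therefore, an estimate $\sup|u|\le C\sup|f|$ cannot hold uniformly as $\beta\to2$, even after a fixed finite number of linear conditions is imposed on $u$.

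## CONCLUSION

For the heat equation with a load of the limiting order we have proved the following:

- for every $\lambda$, the number of independent bounded solutions of the homogeneous problem with bounded load is at most $|\lambda|^2/\pi$ times the lower logarithmic mean of $t/\gamma(t)^2$, and so is finite when $\gamma(t)\ge c\sqrt t$;
- for $-24\le\lambda<-e^\pi$, the constant $c$ cannot be replaced by any function tending to zero, even for smooth strictly increasing lines;
- on the lines constructed, neither smoothness nor vanishing to infinite order at $t=0$ restores the Noether property.

By Theorem 2.1 and (4.3), for slowly growing $H$ these lines are not asymptotic to any power of $t$. So there is no conflict with [1], [3], [4]. We have not determined the full set of $\lambda$ for which such a line exists.
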